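# WHAT CONVEX LOSSES NEED FROM A FIELD: THE DOUBLY EXPONENTIAL PRICE OF CONVEXITY IN DECISION-FOCUSED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decision-Focused Learning (DFL) has convex surrogate losses with regret guarantees when the downstream objective is linear. For a nonlinear stochastic program, the natural target of a surrogate is the *optimality field*, the expected cost gradient as a function of the decision. We ask how accurately a model must represent this field before a convex loss can guarantee regret $\varepsilon$. For smooth convex programs in dimension $d$, we show that the best convex loss on fields tolerates an error of $\exp(-2^{\Theta(1/\sqrt\varepsilon)})$, up to a factor $\log d$ in the outer exponent, until the tolerance saturates at $\exp(-\widetilde\Theta(d))$. The upper bound is attained by a new loss whose probes follow a noisy solver run on the prediction. At fixed $\varepsilon$ it tolerates inverse-polynomial error, whereas every proper convex loss needs exponentially small error. The lower bound follows from an inequality that limits how quickly a convex loss can become sensitive to a new direction. For long-only mean–CVaR portfolios, we further show that no loss convex in the predictive distribution has a polynomial guarantee, even with infinite data and exact minimization over a one-parameter model.

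## 1 INTRODUCTION

Decision-Focused Learning (DFL) judges a predictor by the regret of its decisions (Donti et al., 2017). Regret is not convex in the prediction, so much of the theory concerns convex surrogates. For linear objectives, excess squared loss controls regret, and so does excess SPO+ loss under distributional conditions (Elmachtoub & Grigas, 2022; Ho-Nguyen & Kılınç-Karzan, 2022; Liu & Grigas, 2021). Liu & Grigas (2021) leave surrogates and a calibration theory for nonlinear objectives as an open direction.

Anonymous (2026) identify what such a surrogate should learn. A stochastic program sees a distribution only through its optimality field, and a model with the right field makes the right decisions even if its distribution is wrong. Their method, Functional-DFL, adds to the regret a squared field residual at fixed probe decisions. This term is convex in the field and bounds regret. However, the general bound requires probes that cover the decision space, and the authors describe it as qualitative on two of their tasks. It is therefore unclear whether the obstacle is the choice of probes, the squared residual, or convexity itself.

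We show that the obstacle is convexity, and we determine its size. Our measure is the *tolerance* of a loss. Suppose that a model contains a predictor whose field is uniformly within $\delta$ of the truth. The loss tolerates $\delta$ if every predictor that it rates at least as highly has regret at most $\varepsilon$. This notion is invariant to rescaling the loss and presupposes no smoothness or Lipschitz bound on it.

Table 1: Worst-case tolerance over smooth convex programs in dimension $d$.

| Training loss | Small constant $\varepsilon$ | $\varepsilon=c/\log^2 d$ |
|---|---|---|
| Best proper convex field loss | $e^{-\Theta(d)}$ | $e^{-\widetilde\Theta(d)}$ |
| Best convex field loss | at least $d^{-O(1)}$ | $e^{-\widetilde\Theta(d)}$ |
| Realized cost (nonconvex) | at least $\varepsilon/2$ | at least $\varepsilon/2$ |

The gaps in Table 1 come from adaptivity. A solver avoids covering the decision space because each gradient tells it where to look next. A convex loss can imitate this if it accepts a small bias. Each round of adaptivity, however, raises its tolerance to a power greater than one.

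We make three contributions.

1. **A convex loss with moving probes.** We turn any noise-tolerant solver with $k$ gradient queries into one convex loss, whose tolerance is an inverse polynomial raised to the power $2^k$.
2. **A limit on refocusing.** We prove a dimension-free inequality for all approximately proper convex losses. It shows that the double exponential is necessary, with the top exponent determined up to a constant factor.
3. **No convex surrogate for mean–CVaR.** On this standard task, we rule out polynomial guarantees for every loss that is convex in the predictive distribution, with any decision rule.

## 2 RELATED WORK

**Convex Surrogates for Decisions.** Outside the linear case, Kong et al. (2025) regress objective values at sampled decisions, and Anonymous (2026) regress gradients at probes. In structured prediction, Osokin et al. (2017) show that a quadratic surrogate can have an exponentially small calibration function, and Struminsky et al. (2018) study the benefit of allowing inconsistency. Lower bounds for general convex surrogates concern their prediction dimension (Ramaswamy & Agarwal, 2016; Finocchiaro et al., 2021) or their approximation ratio in agnostic classification (Daniely et al., 2014). In our setting the prediction dimension is unrestricted and the model is almost exactly correct.

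**Proper Losses and Adaptivity.** Reid & Williamson (2010) and Williamson et al. (2016) characterize convexity of smooth, exactly proper losses through differential inequalities for their curvature. Theorem 2 is a counterpart for nonsmooth, approximately proper losses that remains valid on the boundary of the simplex. Its proof borrows the be-the-leader comparison of Kalai & Vempala (2005). Our hard instances combine chains of the kind used in oracle complexity (Nesterov, 2004) with information that becomes visible only after a key is learned, as in masked parity (Kasiviswanathan et al., 2011). Dagan & Feldman (2020) show that one round of statistical queries cannot solve stochastic convex optimization efficiently. Such bounds do not by themselves constrain a convex loss, whose minimization is adaptive.

## 3 CONVEX DECISION-FOCUSED LEARNING

### 3.1 Problem Setting

A decision $z$ lies in a compact convex set $\mathcal Z$ and incurs a cost $f(y,z)$ that is convex in $z$. Let $\psi(y,z)$ be its gradient, or a fixed choice of subgradient, and scale $f$ so that $|\psi|\le1$ in Euclidean norm. For an outcome distribution $P$, define

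$$F_P(z)=\mathbb E_Pf(Y,z),\qquad \Phi_P(z)=\mathbb E_P\psi(Y,z),\qquad R_P(z)=F_P(z)-\min_{\mathcal Z}F_P .$$

The function $\Phi_P$ is the optimality field, and $\|\Phi\|=\sup_z|\Phi(z)|$. A problem is *smooth* if $\mathcal Z$ lies in the unit ball of $\mathbb R^d$ and every $\psi(y,\cdot)$ is 1-Lipschitz.

We consider two kinds of loss $L(V,y)$, both convex in the prediction $V$.

- A **field loss** is real-valued. Its predictions are the Borel maps $V:\mathcal Z\to\mathbb R^d$ with $\|V\|\le2$. We write $\Phi_V=V$, and the truthful prediction is $V_P=\Phi_P$.
- A **scoring rule** takes finitely supported distributions $V$ as predictions and is finite whenever $V(y)>0$. The truthful prediction is $V_P=P$.

Every field loss gives a scoring rule through $Q\mapsto\Phi_Q$. Negative log-likelihood and kernel scores are also scoring rules in this sense. For either kind, training a model that is affine in its parameters is a convex problem.

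A loss comes with an arbitrary decision rule $z(V)\in\mathcal Z$. We write $L_P(V)=\mathbb E_PL(V,Y)$ and call $L$ *proper* if $V_P$ always minimizes $L_P$. The positive constants $c,C$ may change between occurrences.

### 3.2 Field Tolerance

A *task* consists of a distribution on finitely many contexts $x$ and conditional laws $P_x$. A predictor $(V_x)$ has risk $\mathbb E_xL_{P_x}(V_x)$ and regret $\mathbb E_xR_{P_x}(z(V_x))$. We consider only predictors of finite risk. A predictor is *$\delta$-accurate* if $\|\Phi_{V_x}-\Phi_{P_x}\|\le\delta$ for every $x$.

**Definition.** Let $0<\delta\le1$. A loss *tolerates $\delta$ at regret $\varepsilon$* if, in every task, any predictor whose risk is at most that of some $\delta$-accurate predictor has regret at most $\varepsilon$. It *weakly tolerates $\delta$* if this regret bound holds for all exact risk minimizers over one-parameter models $\{(1-\theta)V+\theta V^*:0\le\theta\le1\}$ with $V^*$ being $\delta$-accurate.

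Tolerance implies weak tolerance, and both persist when $\delta$ decreases. Standard surrogate regret bounds imply tolerance. Indeed, suppose $L$ is $K$-Lipschitz in the field, and risk at most $h$ above that of the true field implies regret at most $\varepsilon$. Then $L$ tolerates $\min\{1,h/K\}$. Our impossibility results therefore also limit such bounds.

## 4 FIELD MATCHING WITH MOVING PROBES

A *$k$-round solver* uses Borel maps to choose probes $t_j\in\mathcal Z$ from earlier answers $r_1,\dots,r_{j-1}$, and an output $\hat z\in\mathcal Z$ from all $k$ answers. Running it on a field $V$ means answering

$$r_j=V(t_j)+\sigma\xi_j,\qquad \xi_j\sim\mathcal N(0,I)\text{ independently}.$$

Let $\mathbb E_V$ denote expectation over this run. We define

$$L(V,y)=\sum_{j=1}^kw_j\,\mathbb E_V\big|V(t_j)-\psi(y,t_j)\big|^2,\qquad z(V)=\mathbb E_V\hat z. \tag{1}$$

The weights are chosen backward by

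$$w_{k+1}=2,\qquad W_i=\sum_{j=i+1}^{k+1}w_j,\qquad w_i=\frac{36k}{\sigma^2\varepsilon}\,W_i^2 .$$

**Theorem 1 (Convex loss from an adaptive solver).** *Let $0<\sigma,\varepsilon\le1$ and suppose $R_P\le2$ for all $P$. Suppose that, for every $P$, the solver run on $\Phi_P$ has expected regret at most $\varepsilon/4$. Then Eq. 1 is convex in $V$, and at regret $\varepsilon$ it tolerates*

$$\delta=\Big(\frac{\sigma^2\varepsilon}{144k}\Big)^{2^k}.$$

Convexity here includes the dependence of the probes on $V$. Moving probe $j$ creates negative curvature only in directions that change the field at earlier probes, and the earlier terms compensate for it. The loss can be improper, because a prediction can steer the probes toward decisions where the sample gradient has low variance. Squaring the weights suppresses this incentive. Appendix A.1 contains the proof.

## 5 THE SENSITIVITY OF A CONVEX LOSS

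### 5.1 A Limit on Refocusing

Fix a finite set of outcomes. For a field loss, let $\mathcal P$ contain all distributions on it and let $\mathcal V$ contain all predictions. For a scoring rule, fix a distribution $P_0$ and let $\mathcal P=\mathcal V=\{Q:P_0/2\le Q\le2P_0\}$. Define the Bayes risk and the departure from properness by

$$H(P)=\inf_{V\in\mathcal V}L_P(V),\qquad a=\sup_{P\in\mathcal P}\big[L_P(V_P)-H(P)\big].$$

When $a<\infty$, the function $H$ is finite and concave. For a segment $S=[P,P']$, put

$$J(S)=H\big(\tfrac{P+P'}2\big)-\tfrac12H(P)-\tfrac12H(P'),\qquad G(S)=a+J(S).$$

We call $G(S)$ the *sensitivity* along $S$. It measures how much the loss rewards knowing which endpoint is true.

**Theorem 2 (Refocusing inequality).** *There is an absolute constant $C$ such that, if $a<\infty$ and $P,P+u,P+w,P+u+w\in\mathcal P$, then the segments $S=[P,P+w]$ and $U=[P,P+u]$ satisfy*

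$$G(S+u)\le C\,G(S)^{1/13}\big(G(S)+G(U)\big)^{12/13}.$$

Suppose the loss nearly ignores $w$ at $P$. It can respond to $w$ at $P+u$ only if it responds much more strongly to $u$. Measured in units of $G(S)$, the available sensitivity shrinks by a power. Appendix A.2 contains the proof.

### 5.2 From Sensitivity to Tolerance

The relevant unit for a given $\delta$ is the largest excess loss of an accurate prediction,

$$b=\sup\big\{L_P(V)-H(P):P\in\mathcal P,\ V\in\mathcal V,\ \|\Phi_V-\Phi_P\|\le\delta/2\big\}\ \ge a .$$

Two distributions are in *$\Delta$-conflict* if every decision has regret at least $\Delta$ under one of them.

**Proposition 3 (Conflicts require sensitivity).** *Let $S\subset\mathcal P$ join two distributions in $\Delta$-conflict, where $\Delta\ge4\varepsilon$. If the loss weakly tolerates $\delta$ at regret $\varepsilon$, then $0<b<\infty$, every segment in $\mathcal P$ has sensitivity at most $600b/\delta^2$, and*

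$$G(S)\ge\frac{\Delta\,b}{64\,\varepsilon\log(9/\delta)}.$$

*If the loss tolerates $\delta$, then also $G(S)\ge\Delta b/(8\varepsilon)$.*

A *chain* is a random sequence $P_0,\dots,P_T\in\mathcal P$, taking finitely many values, such that

$$P_j'=P_{j-1}+(P_{j+1}-P_j)\in\mathcal P\qquad(1\le j<T).$$

Thus $P'_j$ takes step $j+1$ without taking step $j$. Write $G_j=G([P_{j-1},P_j])$ and $G'_j=G([P_{j-1},P'_j])$.

**Proposition 4 (Hidden chains).** *Suppose $\mathbb EG'_j\le\Lambda b$ for all $j$, where $\Lambda\ge1$. Suppose $P_{T-1}$ and $P_T$ are always in $\Delta$-conflict with $\Delta\ge4\varepsilon$, and $\log(2/\delta^2)\le(13/12)^{T-1}$. Then tolerance of $\delta$ at regret $\varepsilon$ implies $\Delta\le C\Lambda\varepsilon$, and weak tolerance implies $\Delta\le C\Lambda\varepsilon\log(9/\delta)$.*

The hypothesis says that each step is nearly invisible until the preceding step is taken. An initial sensitivity of order $b/\delta^2$ is then exhausted after $O(\log\log(1/\delta))$ steps. Both propositions are proved in Appendix A.3.

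## 6 THE PRICE OF CONVEXITY

### 6.1 Smooth Stochastic Programs

Let $\delta^*(d,\varepsilon)$ be the infimum, over smooth problems in $\mathbb R^d$, of the supremum of the errors tolerated at regret $\varepsilon$ by convex field losses. The loss and decision rule may be designed for the problem and for $\varepsilon$.

**Theorem 5 (Optimal tolerance).** *There are absolute constants $c,C$ such that the following hold for $d\ge C$ and $\varepsilon\le c$.*

*(i) The optimal tolerance satisfies*

$$c\min\Big\{2^{c/\sqrt\varepsilon},\ \frac d{\log^3d}\Big\}\ \le\ \log\frac1{\delta^*(d,\varepsilon)}\ \le\ \min\Big\{2^{C/\sqrt\varepsilon}\log d,\ \ Cd\log\frac1\varepsilon\Big\}.$$

*(ii) On some smooth problem, every proper convex field loss that tolerates $\delta$ has $\delta\le e^{-cd}$.*

*(iii) On some smooth problem, every convex field loss that weakly tolerates $\delta$ has $\delta\le\exp(-cn/\log^3n)$, where $n=\min\{d,1/\varepsilon\}$.*

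In particular, $\log\log(1/\delta^*)=\Theta(\varepsilon^{-1/2})$ when $\log\log d\lesssim\varepsilon^{-1/2}\lesssim\log d$. The top exponent is the iteration count of accelerated gradient descent.

The second upper bound in (i) is attained by field matching on a fixed net. By (ii), no proper convex loss improves on this net at fixed $\varepsilon$, apart from the constant in the exponent. By (i), at $\varepsilon=c/\log^2d$ for a small enough $c$, no convex field loss improves on it by more than logarithmic factors in the exponent. The proof is in Appendices A.4 and B.1.

### 6.2 Mean–CVaR Portfolios

Fix $\alpha\in(0,1)$ and $\beta\in(0,1]$. Let $y\in[-1,1]^d$ be the vector of asset losses. The decision consists of a portfolio $w$ in the simplex and a threshold $\tau\in[-1,1]$. Following Rockafellar & Uryasev (2000), the cost is

$$(1-\beta)\,y^\top w+\beta\Big[\tau+\frac{(y^\top w-\tau)_+}{1-\alpha}\Big].$$

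We use the subgradient given by $\mathbf 1\{y^\top w>\tau\}$ and divide the cost by $C\sqrt d$ so that $|\psi|\le1$.

**Theorem 6 (No convex surrogate for mean–CVaR).** *There are constants $c,C$ depending only on $\alpha,\beta$ such that, for $d\ge C$ and $\varepsilon\le d^{-10}$, every convex scoring rule that weakly tolerates $\delta$ at regret $\varepsilon$ satisfies*

$$\log\frac1\delta\ \ge\ c\min\Big\{\frac d{\log d},\ \exp\big(c\sqrt{\log(1/\varepsilon)}\big)\Big\}.$$

Hence $1/\delta$ exceeds every polynomial, and even every quasi-polynomial, in $d/\varepsilon$. The failure occurs with two contexts, one mixture weight to learn, and exact minimization of population risk. It applies to likelihood, kernel scores, value matching, field matching, and all their nonnegative combinations. The proof is in Appendix B.2.

### 6.3 Comparison with Updates at the Induced Decision

The lower bounds do not mean that the underlying learning problems are hard.

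**Proposition 7 (One probe without convexity).** *Consider a smooth problem, and let $z(Q)$ minimize $F_Q$. The realized cost $f(y,z(Q))$ tolerates $\varepsilon/2$ at regret $\varepsilon$.*

*Moreover, let $Q_{\theta,x}$ be affine in $\theta$ on a compact convex set of diameter $B$ that contains a $\delta$-accurate parameter. Suppose $\partial_\theta\Phi_{Q_{\theta,x}}(z)$ has operator norm at most $M$. Run $n$ projected stochastic gradient steps of size $B/(2M\sqrt n)$ on $\frac12|\Phi_{Q_{\theta,x}}(t)-\psi(y,t)|^2$, with $t$ frozen at the current decision. A uniformly chosen iterate has expected regret at most $2(\delta^2+4BM/\sqrt n)^{1/2}$.*

The argument, given in Appendix A.5, adapts the GLM-tron analysis of Kakade et al. (2011). Moving the probe between updates is inexpensive. The double exponential arises when this movement must be expressed within one convex loss.

## 7 CONCLUSION

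An accurate optimality field suffices for a good decision, but a convex loss can require doubly exponential accuracy to recognize it. A loss built from a noisy solver attains this rate, and the refocusing inequality shows that the rate cannot be improved. These results explain why Functional-DFL needs a term at the induced decision, since no convex replacement for its field term has a polynomial guarantee in general.

The bounds are worst-case, and their constants are not optimized. We have not determined the sharp rate for weak tolerance or for mean–CVaR.

## REFERENCES

Anonymous. What decisions need from a distribution: Decision-focused learning via optimality-field matching. Submission to ICLR 2027, 2026.

Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. *COLT*, 2014.

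P. Donti, B. Amos, and J. Z. Kolter. Task-based end-to-end model learning in stochastic optimization. *NeurIPS*, 2017.

A. Elmachtoub and P. Grigas. Smart "Predict, then Optimize". *Management Science*, 2022.

J. Finocchiaro, R. Frongillo, and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

N. Ho-Nguyen and F. Kılınç-Karzan. Risk guarantees for end-to-end prediction and optimization processes. *Management Science*, 2022.

S. Kakade, A. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

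L. Kong, W. Mu, J. Cui, Y. Zhuang, B. A. Prakash, B. Dai, and C. Zhang. DF²: Distribution-free decision-focused learning. *UAI*, 2025.

G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 2012.

H. Liu and P. Grigas. Risk bounds and calibration for a smart predict-then-optimize method. *NeurIPS*, 2021.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

A. Osokin, F. Bach, and S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. *NeurIPS*, 2017.

H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

M. Reid and R. Williamson. Composite binary losses. *JMLR*, 2010.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

K. Struminsky, S. Lacoste-Julien, and A. Osokin. Quantifying learning guarantees for convex but inconsistent surrogates. *NeurIPS*, 2018.

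R. Williamson, E. Vernet, and M. Reid. Composite multiclass losses. *JMLR*, 2016.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A PROOFS

### A.1 Proof of Theorem 1

*Convexity.* Consider a line of predictions $V+\theta U$. With the answers held fixed, the probes do not depend on $\theta$. The log-density of the first $j-1$ answers is therefore quadratic in $\theta$, with first derivative $s$ and second derivative $-I$, where

$$s=\frac1\sigma\sum_{i<j}\xi_i^\top U(t_i),\qquad I=\frac1{\sigma^2}\sum_{i<j}|U(t_i)|^2 .$$

The summands of $s$ are martingale differences, so $\mathbb Es^2=\mathbb EI$. All fields are bounded, which justifies differentiating under the Gaussian integral. Let $e$ be the residual at $t_j$, so $|e|\le3$. The second derivative of the $j$th expectation in Eq. 1 is

$$\mathbb E\big[2|U(t_j)|^2+4s\,e^\top U(t_j)+(s^2-I)|e|^2\big]\ \ge\ \mathbb E|U(t_j)|^2-36\,\mathbb EI,$$

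where we used $|4s\,e^\top U(t_j)|\le|U(t_j)|^2+4s^2|e|^2$. After weighting and summing, the coefficient of $\mathbb E|U(t_i)|^2$ is at least $w_i-36W_i/\sigma^2\ge0$.

*Tolerance.* Fix $P$. Let $E_j=\mathbb E_V|V(t_j)-\Phi_P(t_j)|^2$ and $v(t)=\mathbb E_P|\psi(Y,t)-\Phi_P(t)|^2\in[0,1]$. Then

$$L_P(V)=\sum_{j\le k}w_j\big(E_j+\mathbb E_Vv(t_j)\big).$$

By the chain rule, the KL divergence of the first $j-1$ answers under $V$ from those under $\Phi_P$ is $\sum_{i<j}E_i/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $\sum_{i<j}\sqrt{E_i}/(2\sigma)$. Apply this bound to each $v(t_j)$, and to $R_P(\hat z)\in[0,2]$ with $j=k+1$. Since $R_P$ is convex,

$$L_P(V)-L_P(\Phi_P)-R_P(z(V))\ \ge\ \sum_{i\le k}\Big(w_iE_i-\frac{W_i\sqrt{E_i}}{2\sigma}\Big)-\frac\varepsilon4\ \ge\ -\sum_{i\le k}\frac{W_i^2}{16\sigma^2w_i}-\frac\varepsilon4\ \ge\ -\frac\varepsilon2 .$$

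For $\|V^*-\Phi_P\|\le\delta$, the same total variation bound gives

$$L_P(V^*)-L_P(\Phi_P)\le W_0\big(\delta^2+k\delta/(2\sigma)\big)\le2kW_0\delta/\sigma .$$

Let $A=36k/(\sigma^2\varepsilon)$. Since $W_{i-1}\le2AW_i^2$ and $W_k=2$, we have $2AW_0\le(4A)^{2^k}=1/\delta$. The last display is therefore at most $\varepsilon/2$. Averaging both displays over contexts proves the claim. □

### A.2 Proof of Theorem 2

Write $\ell(q,p)=L_p(V_q)$, which is convex in $q$ and affine in $p$. The excess $X(q,p)=\ell(q,p)-H(p)$ is nonnegative, and $X(p,p)\le a$.

For a segment $S=\{p_t:0\le t\le1\}$, let

$$\Gamma_S(t)=H(p_t)-(1-t)H(p_0)-tH(p_1).$$

Concavity gives $0\le\Gamma_S\le2J(S)$, so every subsegment has sensitivity at most $2G(S)$. Also,

$$(1-t)X(p_t,p_0)+tX(p_t,p_1)=X(p_t,p_t)+\Gamma_S(t)\le2G(S). \tag{2}$$

At $t=1/2$ the middle expression is at most $G(S)$, and hence

$$X(p_{1/2},p_0)\le2G(S),\qquad X(p_{1/2},p_1)\le2G(S). \tag{3}$$

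**Step 1: Behavior near an endpoint.** Let $h\le1/4$ and $r=\sqrt h$. Convexity and Eq. 3 give $X(p_r,p_0)\le a+4rG(S)$, while Eq. 2 gives $X(p_r,p_1)\le2G(S)/r$. Since $H(p_h)\le\ell(p_r,p_h)$,

$$\Gamma_S(h)\le(1-h)X(p_r,p_0)+hX(p_r,p_1)\le a+6\sqrt h\,G(S). \tag{4}$$

By symmetry the same bound holds for $\Gamma_S(1-h)$.

**Step 2: Expanding a segment.** Now parametrize $S=\{p_s:|s|\le1\}$, and let $S^\lambda=\{p_s:|s|\le\lambda\}$ for $0<\lambda\le1$. We claim that

$$G(S)\le14\,G(S^\lambda)/\lambda^2. \tag{5}$$

Put $g=G(S^\lambda)$ and consider the affine function $\varphi(s)=\ell(p_{\lambda/2},p_s)-\ell(p_0,p_s)$. Eq. 3 on $[p_0,p_\lambda]$ gives $\varphi(0)\le4g$. Eq. 3 on $S^\lambda$ gives $\varphi(\lambda)\ge-2g$. Hence $\varphi(1)\ge-6g/\lambda$.

Convexity in the prediction gives $\varphi(1)\le\frac\lambda2[\ell(p_1,p_1)-\ell(p_0,p_1)]$, so $X(p_0,p_1)\le a+12g/\lambda^2$. The same holds for $X(p_0,p_{-1})$. The average of these two excesses is at least $J(S)$, which proves Eq. 5.

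**Step 3: Translating a segment.** Suppose $S,S+u\subset\mathcal P$ and $G([q,q+u])\le M$ for all $q\in S$. We claim that, for every integer $k\ge2$,

$$G(S+u)\le200\big(k^{12}G(S)+M/k\big). \tag{6}$$

Let $q^-,q^0,q^+$ be the first endpoint, midpoint, and second endpoint of $S$. Put $p=q^0+u$, $n=k^6$, $N=k^8$, and $\lambda=k^{-2}$. Contract each of the three points toward $p$ by setting

$$q_i=\frac{nq+(i-n)p}{i}\quad(n\le i\le N),\qquad\text{so that}\qquad(i+1)q_{i+1}=iq_i+p .$$

For $n\le i<N$, evaluating the predictions $q_i$ and $q_{i+1}$ under the law $q_{i+1}$ gives, respectively,

$$(i+1)H(q_{i+1})\le iH(q_i)+\ell(q_i,p)+Na, \tag{7}$$

$$(i+1)H(q_{i+1})\ge iH(q_i)+\ell(q_{i+1},p)-Na. \tag{8}$$

For the first step of the midpoint, use Eq. 4 on $[q^0,p]$ and $H(p)\le\ell(q^0_N,p)$ to obtain

$$(n+1)H(q^0_{n+1})\le nH(q^0)+\ell(q^0_N,p)+Na+6\sqrt{n+1}\,M .$$

Add Eq. 7 for $q^0$ over $n<i<N$. Subtract the average of Eq. 8 for $q^\pm$, summed over $n\le i<N$. With $S_N=[q^-_N,q^+_N]$, this yields

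$$NJ(S_N)\le nJ(S)+2N^2a+6\sqrt{n+1}\,M+\sum_{i=n+1}^N\Big[\ell(q_i^0,p)-\frac{\ell(q_i^-,p)+\ell(q_i^+,p)}2\Big].$$

Each bracket is nonpositive by convexity. Thus $G(S_N)\le3k^8G(S)+9M/k^5$.

The segment $S_N$ is the central $\lambda$-portion of $\tilde S=S+(1-\lambda)u$. By Eq. 5,

$$G(\tilde S)\le42k^{12}G(S)+126M/k .$$

Finally, apply Eq. 4 on $[q^\pm,q^\pm+u]$ and concavity on $[q^0,p]$. They give

$$J(\tilde S)\ge(1-\lambda)J(S+u)+\lambda J(S)-a-6M/k .$$

Since $1-\lambda\ge3/4$, Eq. 6 follows.

**Step 4: Eliminating $M$.** For the segments in the theorem, let

$$M_w=\sup_{0\le s\le1}G(S+su),\qquad M_u=\sup_{0\le t\le1}G(U+tw).$$

Both are finite, because on the parallelogram $H$ lies above its least vertex value and below an affine function. Apply Eq. 6 with $k=800$ to each translation $su$, using the bound for subsegments. This gives $M_w\le CG(S)+M_u/2$. Symmetrically, $M_u\le CG(U)+M_w/2$. Hence $M_u\le C(G(S)+G(U))$.

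Apply Eq. 6 once more with $M=M_u$ and $k=\lceil2(1+G(U)/G(S))^{1/13}\rceil$. If $G(S)=0$, let $k\to\infty$ instead. □

### A.3 Proofs of Propositions 3 and 4

*Proof of Proposition 3.* Let $q$ be the midpoint of $S=[P,P']$, labeled so that $R_P(z(V_q))\ge\Delta$. Consider a task with two contexts. The first has probability $\pi=2\varepsilon/\Delta\le1/2$ and law $P$. The second has any law $\tilde P\in\mathcal P$. Let $W,W^*$ be predictions of finite loss under $\tilde P$, with $W^*$ being $\delta$-accurate. The predictor $(V_q,W)$ has regret at least $2\varepsilon$, while $(V_P,W^*)$ is $\delta$-accurate.

Under weak tolerance, $(V_q,W)$ is not a minimizer on the segment joining these predictors. The risk therefore has a negative one-sided derivative there. Let $-s$ be the directional derivative of $\ell(\cdot,P)$ at $q$ along $P-q$. It is finite because $q$ is interior to $S$. Taking $W=W^*$ shows $s>0$. In general,

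$$\partial L_{\tilde P}(W;W^*-W)\le2\pi s, \tag{9}$$

where $\partial$ denotes the one-sided directional derivative.

Now take $W,W^*\in\mathcal V$ with $W^*$ being $\delta/2$-accurate. Set $W_t=W+t(W^*-W)$ and $t_1=1+\delta/8$. For either kind of loss, $W_{t_1}$ is a valid, $\delta$-accurate prediction of finite loss. Eq. 9 for the pair $(W_t,W_{t_1})$ bounds the right derivative of $t\mapsto L_{\tilde P}(W_t)$ by $2\pi s/(t_1-t)$. Integrating over $[0,1]$ and taking suprema gives

$$b\le2\pi s\log(9/\delta)<\infty .$$

With $q'=P/4+3P'/4$, convexity and Eq. 2 give

$$s\le2[\ell(q',P)-\ell(q,P)]\le2X(q',P)\le16\,G(S).$$

This proves the first lower bound and shows $G(S)>0$.

Under tolerance, $(V_q,W)$ has larger risk than $(V_P,W^*)$. Taking suprema and using Eq. 3 gives $(1-\pi)b\le\pi X(q,P)\le2\pi G(S)$. This proves the second lower bound.

For any $p,p'\in\mathcal P$, evaluating the prediction $p$ at their midpoint shows that

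$$G([p,p'])\le2a+\tfrac12\big[\ell(p,p')-\ell(p',p')\big]. \tag{10}$$

The endpoints of the central $\delta/4$-portion of any segment have fields within $\delta/2$. That portion therefore has sensitivity at most $5b/2$. By Eq. 5, the whole segment has sensitivity at most $600b/\delta^2$. Since $G(S)>0$, we obtain $b>0$. □

*Proof of Proposition 4.* By Proposition 3, $0<b<\infty$. Put $x_j=1+\mathbb EG_j/(\Lambda b)$. Theorem 2 gives $G_{j+1}\le C(G'_j)^{1/13}(G'_j+G_j)^{12/13}$. Hölder's inequality then gives $x_{j+1}\le(1+C)x_j^{12/13}$. Since $x_1\le601/\delta^2$,

$$x_T\le(1+C)^{13}\,(601/\delta^2)^{(12/13)^{T-1}},$$

which is bounded by an absolute constant. Thus $\mathbb EG_T\le C\Lambda b$. The two lower bounds of Proposition 3 finish the proof. □

### A.4 Proof of the Upper Bounds in Theorem 5

We use the following result of Lan (2012). Let $F$ be convex with 1-Lipschitz gradient on a compact convex set of diameter at most 2. Given unbiased gradients with mean squared error at most $s^2$, accelerated stochastic approximation makes $k$ feasible queries and has expected optimization error at most $C(k^{-2}+s/\sqrt k)$.

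Take $k=\lceil C/\sqrt\varepsilon\rceil$ and $\sigma=c\varepsilon/\sqrt d$. Theorem 1 gives $\log(1/\delta)\le2^k\log(Cd/\varepsilon^4)$, which implies the first bound.

For the second, take an $\eta$-net $\mathcal N\subset\mathcal Z$ with $\eta=\varepsilon/6$ and $|\mathcal N|\le(C/\varepsilon)^d$. Use the proper loss $\sum_{t\in\mathcal N}|V(t)-\psi(y,t)|^2$. Let $z(V)$ minimize the gap $\max_{z\in\mathcal Z}V(t)^\top(t-z)$ over $t\in\mathcal N$.

For the true field, this gap bounds $R_P(t)$, and it is at most $3\eta$ at a net point nearest to an optimum. Replacing $\Phi_P$ by $V$ changes it by at most $2|V(t)-\Phi_P(t)|$. Hence

$$R_P(z(V))\le3\eta+4\sqrt{L_P(V)-L_P(\Phi_P)} .$$

By Jensen's inequality over contexts, the loss tolerates $\varepsilon/(8\sqrt{|\mathcal N|})$. □

### A.5 Proof of Proposition 7

Let $z=z(Q)$, let $z^*$ minimize $F_P$, and put $e=\Phi_Q(z)-\Phi_P(z)$. Convexity and optimality of $z$ give

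$$R_P(z)\le\Phi_P(z)^\top(z-z^*)\le-e^\top(z-z^*)\le2|e|.$$

This proves the first claim.

Let $\theta^*$ be $\delta$-accurate. The update directions $g_i$ have norm at most $2M$, so the online gradient descent bound (Zinkevich, 2003) gives $\sum_ig_i^\top(\theta_i-\theta^*)\le2BM\sqrt n$. Let $e_i$ and $e_i^*$ be the field errors of $\theta_i$ and $\theta^*$ at the current decision. Conditional on the past and the context, the $i$th summand has mean $e_i^\top(e_i-e_i^*)\ge\frac12(|e_i|^2-\delta^2)$. The average of $\mathbb E|e_i|^2$ is thus at most $\delta^2+4BM/\sqrt n$. Jensen's inequality completes the proof. □

## B TASK-SPECIFIC CHAINS

### B.1 Smooth Programs: Lower Bounds in Theorem 5

**Problem.** Let $T\ge3200$ and $d\ge CT^3$. Put $m=\lfloor d/T\rfloor$, $\rho=T^{-1/2}$, and $\zeta=1/(100T)$. Hoeffding's inequality for random sign vectors provides unit vectors $u(v)\in\mathbb R^m$, indexed by a finite field $\mathbb F$ of size $N$, such that

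$$|u(v)^\top u(v')|\le\zeta\quad(v\ne v'),\qquad\log N\ge cd/T^3 .$$

Let $\mathcal Z=\{(z_1,\dots,z_T):z_j\in\mathbb R^m,\ |z_j|\le\rho\}$, viewed as a subset of $\mathbb R^d$. For an affine map $\lambda:\mathbb F\to\mathbb F$, define the convex sets

$$K_1(\lambda)=\{z:u(\lambda(0))^\top z_1\ge\rho\},$$

$$K_j(\lambda)=\{z:u(v)^\top z_{j-1}\le u(\lambda(v))^\top z_j+2\zeta\rho\ \text{ for all }v\in\mathbb F\}\qquad(j\ge2).$$

An outcome specifies a parity and a map $\lambda_j$ for each $j$ of that parity. Its cost is $\frac14\sum_j\operatorname{dist}^2(z,K_j(\lambda_j))$, summed over those $j$. The terms involve disjoint blocks, so the cost is one quarter of the squared distance to a single convex set. That set contains a point of norm at most $\rho$. The problem is therefore smooth.

**Chain.** Let $v_0=0$, and draw $v_1,\dots,v_T$ independently and uniformly from $\mathbb F$. Link $j$ is *null* if $\lambda_j$ is uniform, and *planted* if it is uniform subject to $\lambda_j(v_{j-1})=v_j$. Under $P_j$, the parity is uniform, the maps are independent, and exactly the links $1,\dots,j$ are planted. Consecutive links have different parities. Hence $P'_j$ is the distribution with links $1,\dots,j-1$ and $j+1$ planted.

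**Conflict.** For $j\ge2$, a planted $\lambda_j$, and $0\le t\le\rho$, the blocks $(z_{j-1},z_j)=(tu(v_{j-1}),tu(v_j))$ satisfy all constraints of $K_j(\lambda_j)$. Taking $z_j=\rho u(v_j)$ gives $\min F_{P_T}=0$.

Taking instead $z_j=(1-\frac j{T-1})\rho u(v_j)$ for $j<T$ and $z_T=0$ leaves each of the first $T-1$ links at distance at most $\rho/(T-1)$ and satisfies the last. Therefore

$$\min F_{P_{T-1}}\le\frac{\rho^2}{8(T-1)}\le\frac1{4T^2}.$$

Let $\Delta=10^{-5}/T^2$ and suppose $F_{P_T}(z)\le\Delta$. Put $t_0=\rho$, $t_j=u(v_j)^\top z_j$, and $e_j=(t_{j-1}-t_j-2\zeta\rho)_+$. Each $e_j$ is at most $\sqrt2$ times the distance to any planted $K_j$. Hence $\sum e_j^2\le16\Delta$ and $\sum e_j\le0.02\rho$. It follows that $t_{T-1}\ge0.9\rho$.

At most one $v$ satisfies $u(v)^\top z_T>0.8\rho$, because $|u(v)+u(v')|<1.6$ for $v\ne v'$. A null last link is therefore at distance at least $\rho/20$ with probability at least $1/2$. Thus

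$$F_{P_{T-1}}(z)\ge\frac1{6400T}\ge\frac1{2T^2}.$$

The distributions $P_{T-1}$ and $P_T$ are in $\Delta$-conflict.

**Hiding.** Assume $\Delta\ge4\varepsilon$ and weak tolerance, so that $0<b<\infty$. Fix a distribution $P$ and an outcome $y$. Let $\tilde P$ mix $P$ with the point mass at $y$, giving the latter weight $\delta/8$.

If $\|W\|\le\delta/4$, both $\Phi_P$ and $\Phi_P+W$ are $\delta/2$-accurate for both $P$ and $\tilde P$. Their losses differ by at most $b$ under either law. Consequently,

$$|L(\Phi_P+W,y)-L(\Phi_P,y)|\le16b/\delta .$$

Restrict the loss to the finite-dimensional span of the fields $\psi(y',\cdot)$, and choose a subgradient $g_y$ at $\Phi_P$, depending only on $P$ and $y$. Then $|g_y(W)|\le K\|W\|$, where $K=64b/\delta^2$. For every $P'$, Eq. 10 and the subgradient inequality give

$$G([P,P'])\le2a-\frac12\sum_{y,y'}P'(y)\,(P'-P)(y')\,g_y(\psi(y',\cdot))\le2a+K. \tag{11}$$

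Take $P=P_{j-1}$ and $P'=P'_j$, and condition on $v_1,\dots,v_{j-1}$. The two laws differ only in link $j+1$. Its planted law $\mu$ is uniform on the affine maps through the uniformly random point $(v_j,v_{j+1})$. Let $\nu$ be its null law, so $\mathbb E\mu=\nu$.

Two independent draws from $\mu$ have independent uniform slopes. When the slopes differ, their intercepts are also independent and uniform, after averaging over the point. Thus $\|\mathbb E[\mu\otimes\mu]-\nu\otimes\nu\|_1\le2/N$, which implies $\|\mathbb E[P'\otimes(P'-P)]\|_1\le2/N$. Averaging the first inequality in Eq. 11 yields

$$\mathbb EG'_j\le2a+K/N. \tag{12}$$

In particular, if $\delta^2\ge1/N$, the hiding hypothesis of Proposition 4 holds with $\Lambda=66$.

**Part (i).** Take $T=\min\{\lfloor c_1/\sqrt\varepsilon\rfloor,\lceil20\log d\rceil\}$. Choose $c_1$ small enough that $\Delta/\varepsilon$ exceeds both 4 and the constant $66C$ from Proposition 4. That proposition then forces

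$$\log(2/\delta^2)\ge\min\{\log N,\ (13/12)^{T-1}\}. \tag{13}$$

Since $\log N\ge cd/\log^3d$, the stated bound follows.

**Part (ii).** Take $T=3200$, so that $\log N\ge cd$. For a proper loss, $a=0$. Theorem 2, Hölder's inequality, and Eqs. 11 and 12 give $\mathbb EG_T\le CKN^{-1/13}$. Proposition 3 gives $G_T\ge b/2$. Hence $\delta^2\le CN^{-1/13}$.

**Part (iii).** Take $T=\lceil20\log n\rceil$, for which $\Delta\ge4\varepsilon$ when $n$ is large. By Proposition 4, either Eq. 13 holds or $\log(9/\delta)\ge c/(\varepsilon T^2)$. Both alternatives give $\log(1/\delta)\ge cn/\log^3n$. □

### B.2 Mean–CVaR Portfolios: Proof of Theorem 6

**Chain.** Let $D$ be a large odd integer, and put $m=2D$ and $T=\lceil20\log D\rceil$. Assume $m(T+1)\le d$. Split the assets into blocks $B_0,\dots,B_T$ of size $m$ and a remainder $B_*$. Choose subsets $S_j\subset B_j$ of size $D$, with $S_0,S_T$ fixed and the others independent and uniform.

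For a sign vector $\omega$, write $\chi_S(\omega)=\prod_{i\in S}\omega_i$, and let $\bar\omega_S$ be its average over $S$. For uniform $\omega$ and $|S|=D$, put $\mu=\mathbb E[\mathbf 1\{\bar\omega_S>0\}\chi_S(\omega)]$. After averaging over one coordinate, only ties among the remaining coordinates contribute. Therefore

$$|\mu|=2^{-D}\binom{D-1}{(D-1)/2}\ge\frac1{2D}.$$

Set $r=|\mu|/(4D^2)$, $s=r/4$, $\sigma=1/(4d^2)$, and $\kappa=1/(T+1)$.

We describe an outcome by its linear form $y^\top w$. With probability $1-p$, where $p=\min\{\alpha,1-\alpha\}$, the form is zero. Otherwise it is drawn from one of the following $T+3$ components, chosen uniformly.

- **Link $j$, for $1\le j\le T$.** The form is $\sigma s^j\big(\omega^\top w_{B_{j-1}}+\omega'^\top w_{B_j}/(2D)\big)$. The sign vectors $(\omega,\omega')$ are uniform when the link is null. When it is planted, their density relative to uniform is $1-\frac12\operatorname{sign}(\mu)\,\chi_{S_{j-1}}(\omega)\,\bar\omega'_{S_j}$.
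- **Root.** The form is $\pm2\sigma r\,w(B_0\setminus S_0)$ with a uniform sign, where $w(A)=\sum_{i\in A}w_i$.
- **Tilt.** The form is $\pm\sigma rs^T w(S_T)$ with a uniform sign.
- **Penalty.** The form is uniform among $w_i-(\kappa/D)\mathbf 1^\top w$ for all assets $i$, $w(B_j)-\kappa\mathbf 1^\top w$ for all $j$, and $w(B_*)$.

Under $P_j$, exactly the links $1,\dots,j$ are planted. All $P_j$ and $P'_j$ lie between $P_0/2$ and $2P_0$.

**Conflict.** Zero is an $\alpha$-quantile of the loss of every portfolio. The mean loss is constant on the simplex, since the penalty forms sum to a constant there and the other components have mean zero. After minimizing over $\tau$, the objective is therefore a constant plus $c/((T+3)\sqrt d)$ times the sum of $\mathbb E(y^\top w)_+$ over the components.

Let $\mathcal W$ be the set of portfolios with $w(B_j)=\kappa$ for all $j$ and $w_i\le\kappa/D$ for all $i$. Let $v(w)$ be the sum of the positive parts of the penalty forms. Removing excess weight and refilling the blocks moves $w$ into $\mathcal W$ by at most $2v(w)$ in $\ell_1$. This lowers the penalty term by at least $v(w)/(2d)$. It raises the other terms by at most $2d\sigma v(w)=v(w)/(2d)$. We may thus restrict attention to $\mathcal W$.

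For $w\in\mathcal W$, put $x_j=w_{B_j}/\kappa$ and $e_j=1-x_j(S_j)$. The weight caps give $\|x_j-\mathbf 1_{S_j}/D\|_1=2e_j$. Consider

$$\mathbb E\big(\omega^\top x_{j-1}+\omega'^\top x_j/(2D)\big)_+ .$$

If $e_{j-1}=0$, the first summand is an odd multiple of $1/D$ and determines the sign. The expectation then equals a constant plus $re_j$ for a planted link, and a constant for a null link. For general $x_{j-1}$, it differs from these values by at most $2e_{j-1}$.

Let $\iota=1$ under $P_T$ and $\iota=0$ under $P_{T-1}$. The sum over components, divided by $\sigma\kappa$, is at least

$$\text{constant}+\sum_{j=0}^{T-1}s^j(r-2s)e_j+rs^T\Big(\iota e_T+\frac{1-e_T}2\Big),$$

with equality when $e_0=\dots=e_{T-1}=0$. Both $e_T=0$ and $e_T=1$ are feasible. In these units, the two regrets are at least $rs^Te_T/2$ and $rs^T(1-e_T)/2$. Since $s\ge1/(32D^3)$, the last two distributions are in $\Delta$-conflict with

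$$\Delta\ge c\,d^{-5}s^{T+1}\ge c\,d^{-5}\exp(-C\log^2D). \tag{14}$$

**Hiding.** Suppose that $\Delta\ge4\varepsilon$ and that the scoring rule weakly tolerates $\delta=2^{-D/2}$. Fix $1\le j<T$, condition on all subsets except $S_j$, and write $P=P_{j-1}$.

For $h:\{\pm1\}^m\to\mathbb R$, let $u_h$ be the signed measure with density $-\frac12\operatorname{sign}(\mu)h(\omega)\bar\omega'_{S_{j+1}}$ relative to the link-$(j+1)$ part of $P$. Then $P\pm u_h\in\mathcal P$ for $|h|\le1$, and $P'_j=P+u_{\chi_{S_j}}$.

Choose a subgradient $g_y$ of $h\mapsto L(P+u_h,y)$ at zero, and define

$$A(h)=-\sum_y(P+u_h)(y)\,g_y(h).$$

This is the sum of a linear form and a quadratic form in $h$. For $|h|\le1$, convexity gives

$$-b\ \le\ L_{P+u_h}(P)-L_{P+u_h}(P+u_h)\ \le\ A(h)\ \le\ L_{P+u_h}(P-u_h)-L_{P+u_h}(P). \tag{15}$$

Extend $\Phi$ linearly to signed measures. If $\|\Phi_{u_h}\|\le\delta/4$, then $P-u_h$ is $\delta/2$-accurate for $P+u_h$. In that case Eq. 15 gives $A(h)\le b$.

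We next find an orthogonal basis of such functions. On this link, $\psi(y,z)$ has at most $2m+1$ nonzero coordinates, each bounded by one. It depends on $z$ only through a halfspace of $\{\pm1\}^{2m}$, and Sauer's lemma bounds the number of these halfspaces by $2^{(2m+1)^2}$. Draw $h_0(\omega)\in\{\pm1\}$ independently for all $2^m$ values of $\omega$. By Hoeffding's inequality and a union bound over halfspaces, coordinates, and subsets $S\subset B_j$, some $h_0$ satisfies

$$\|\Phi_{u_{h_0\chi_S}}\|\le Cm^22^{-D}\le\delta/4\qquad\text{for every }S.$$

Both $\{\chi_S\}$ and $\{h_0\chi_S\}$ are orthonormal bases under the uniform measure. The trace of a quadratic form does not depend on the orthonormal basis, so

$$\sum_S\big[A(\chi_S)+A(-\chi_S)\big]=\sum_S\big[A(h_0\chi_S)+A(-h_0\chi_S)\big]\le2^{m+1}b .$$

By Eq. 15, every $A(\pm\chi_S)+b$ is nonnegative. At least a fraction $1/(m+1)$ of all subsets have size $D$. Hence $\mathbb EA(\chi_{S_j})\le4(m+1)b$. Eqs. 10 and 15 now give

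$$\mathbb EG'_j\le2a+2(m+1)b\le CDb .$$

**Choice of parameters.** We have $\log(2/\delta^2)\le D\le(13/12)^{T-1}$. Proposition 4, with $\Lambda=CD$, therefore gives $\Delta\le CD^2\varepsilon$.

Choose $D$ to be the largest odd integer not exceeding

$$\min\big\{c_1d/\log d,\ \exp\big(c_1\sqrt{\log(1/\varepsilon)}\big)\big\},$$

with $c_1$ small. Then $m(T+1)\le d$, and Eq. 14 gives $\Delta\ge cd^{-5}\varepsilon^{1/4}$. For $\varepsilon\le d^{-10}$ and large $d$, this exceeds both $4\varepsilon$ and $CD^2\varepsilon$, a contradiction. Hence no convex scoring rule weakly tolerates $2^{-D/2}$, or any larger error. □
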